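# OPTIMAL ORDER $N^{-1}$ IN THE MAXIMUM NORM FOR PIECEWISE CONSTANT APPROXIMATIONS OF SEMILINEAR ELLIPTIC BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained Neumann control of a monotone semilinear elliptic equation in a plane polygon, convex or not, with a cost integrand that is strongly convex in the control. The distributed data lie in $L^p$, $p>2$, and the boundary data satisfy Hölder and Lipschitz conditions. States are approximated by linear finite elements and controls by piecewise constants. We construct meshes, depending only on the domain, on which every local solution satisfying the second order sufficient condition is approximated with error $O(N^{-1})$ in the maximum norm. Here $N$ is the total number of nodes. No postprocessing and no assumption on the active set are needed. For this class of problems, no Galerkin spaces that contain the constants and are chosen independently of the data give a better order.

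**Key words.** Boundary control, semilinear elliptic equation, boundary concentrated meshes, maximum norm error estimates, lower bounds

**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30, 65N50

**1. Introduction.** Casas, Mateos and Tröltzsch [5] studied the approximation of semilinear Neumann control problems by linear finite elements and piecewise constant controls. For convex polygons, quasi-uniform meshes and a local solution $\bar u$ satisfying the second order sufficient condition, they proved $\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch$. The power of $h$ cannot be raised. However, the mesh has $N\sim h^{-2}$ nodes, while the control has only about $h^{-1}$ components. In terms of the size of the discrete problem, the order is $N^{-1/2}$.

We show that the state space need not be larger, up to a constant factor, than the control space. For the same scheme, on suitable meshes with $N$ nodes, Theorem 4.8 gives

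$$\|\bar u-\bar u_h\|_{L^\infty(\Gamma)}\le CN^{-1}.\tag{1.1}$$

Thus the order is doubled and the norm is stronger. The polygon may also be nonconvex. The second order condition is that of [5]. So are the assumptions on the data, apart from two points explained in §2.

The main difficulty is a pointwise estimate for the traces of the discrete states. Our triangles have diameter at most $Ch$ at the boundary and about $h^{1/2}$ in the interior, and the second derivatives of the states are only slightly better than square integrable. Moreover, no logarithm may be lost, either in the error or in the number of nodes.

We also prove that (1.1) is optimal. For piecewise constant controls, a lower bound $cN^{-1}$ holds whenever $\bar u$ is not constant. Over the whole class of problems, neither elements of higher degree, nor postprocessing, nor leaving the control undiscretized improves the order, as long as the spaces do not depend on the data.

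Let us compare (1.1) with earlier work. Piecewise linear controls and variational discretization, including uniform estimates, were treated by Casas and Mateos [4], and postprocessing by Mateos and Rösch [13]. On meshes graded towards the corners, Apel, Pfefferer and Rösch [2] obtained the order $N^{-1}(\ln N)^{3/2}$ in $L^2(\Gamma)$ for linear-quadratic problems. Krumbiegel and Pfefferer [12] extended this to semilinear equations, and theirs is the best rate we know for that case. It concerns a postprocessed control and requires Hölder continuous data in the adjoint equation, as well as a structural assumption on the active set. In the maximum norm, the order $N^{-1}\ln N$ is proved in [1] for Neumann problems with solutions in weighted $W^{2,\infty}$ spaces; see [17] for control problems. Convex polyhedra and bilinear controls are considered in [15] and [20]. For the data admitted here, postprocessing on meshes graded only towards the corners guarantees no power better than $N^{-1/2}$ in the maximum norm (Proposition 5.3).

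Refinement towards the whole boundary is a known idea; see Khoromskij and Melenk [11]. With the $hp$ method of that paper, Beuchler, Pechstein and Wachsmuth [3] reached $N^{-1}$ in $L^2(\Gamma)$ for linear-quadratic problems. Wachsmuth and Wurst [19] obtained exponential convergence of an $hp$ method under further structural assumptions. These results rely on analytic data and unbounded polynomial degrees. Closest to our meshes are those of Pfefferer and Winkler [16], designed for normal derivatives and Dirichlet control with linear elements. For boundary edges of length $h$ they have about $h^{-1}|\ln h|$ nodes. We coarsen them at intermediate distances from the boundary, which removes the logarithm. The weighted norms and the regularized Green function in §4.1 go back to Nitsche [14] and to Frehse and Rannacher [9].

**2. The Control Problem.** Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with boundary $\Gamma$, sides $\Gamma_j$ and interior angles $\omega_j\neq\pi$. Put $\lambda_j=\pi/\omega_j$ and $\lambda=\min_j\lambda_j>1/2$. We write $\delta(x)$ for the distance from $x$ to $\Gamma$ and $r(x)$ for its distance to the set of corners. We fix $\mu$ with

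$$0\le\mu<1,\qquad \mu>2-2\lambda.\tag{2.1}$$

If $\Omega$ is convex, $\mu=0$ is allowed. The inner products of $L^2(\Omega)$, $L^2(\Gamma)$ and $H^1(\Omega)$ are $(\cdot,\cdot)$, $(\cdot,\cdot)_\Gamma$ and $(\cdot,\cdot)_1$. The first two norms are $\|\cdot\|$ and $\|\cdot\|_\Gamma$.

For real numbers $\alpha<\beta$ we consider

$$\text{(P)}\qquad\min_{u\in U^{ad}}J(u)=\int_\Omega L(x,y_u)+\int_\Gamma l(x,y_u,u),\qquad U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\},$$

where

$$-\Delta y_u=a_0(x,y_u)\ \text{ in }\Omega,\qquad\partial_\nu y_u=b_0(x,y_u)+u\ \text{ on }\Gamma.\tag{2.2}$$

The functions $L,l,a_0,b_0$ are measurable in $x$ and of class $C^2$ in the other variables. Their second derivatives in those variables are locally bounded and locally Lipschitz in $(y,u)$. Here and below, "locally" means for $(y,u)$ in bounded sets, uniformly in $x$. For some $p>2$ and $\vartheta\in(1/2,1]$ we assume the following.

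**(A1)** $L(\cdot,0)\in L^1(\Omega)$ and $\partial_yL(\cdot,0)\in L^p(\Omega)$.

**(A2)** $l(\cdot,0,0)\in L^1(\Gamma)$ and $\partial_u^2l\ge m_l>0$. Locally, $\partial_ul$ is Lipschitz in $x$, and $\partial_yl$ is $\vartheta$-Hölder in $x$ on each side.

**(A3)** $a_0(\cdot,0)\in L^p(\Omega)$, and $\partial_ya_0$ is nonpositive and locally bounded.

**(A4)** $\partial_yb_0\le0$. Locally, $b_0$ and $\partial_yb_0$ are $\vartheta$-Hölder in $x$ on each side.

**(A5)** For some $c_0>0$, either $\partial_ya_0\le-c_0$ on $E_\Omega\times\mathbb R$ or $\partial_yb_0\le-c_0$ on $E_\Gamma\times\mathbb R$, where $E_\Omega\subset\Omega$, respectively $E_\Gamma\subset\Gamma$, has positive measure.

These assumptions go beyond those printed in the preprint [5] in two points. First, (A5) is uniform in $y$, as in [12], since otherwise (2.2) may have no solution. Second, $\partial_yl$ has some regularity in $x$. A condition of this kind is also needed for the $W^{2,p}$ regularity of the adjoint state used in [5, Theorem 3.4]. Condition (A4) follows from its counterpart in [5] with $\vartheta=2/3$: compare $\partial_yb_0$ with a central difference quotient of step $|x-x'|^{1/3}$.

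We use two known regularity results. For (i) see [7, §23], and for (ii) see [10, §4.4 and §5.1].

LEMMA 2.1. *(i) Let $0<t<\min\{1,\lambda\}$, $t\ne1/2$, and $F\in H^{1-t}(\Omega)^*$. The solution of $(z,v)_1=F(v)$, $v\in H^1(\Omega)$, satisfies $\|z\|_{H^{1+t}(\Omega)}\le C\|F\|_{H^{1-t}(\Omega)^*}$.*

*(ii) There is $p_0>2$ with the following property for $2\le q<p_0$. If $z\in H^1(\Omega)$ and*

$$M_q(z):=\|z\|+\|\Delta z\|_{L^q(\Omega)}+\sum_j\|\partial_\nu z\|_{W^{1-1/q,q}(\Gamma_j)}<\infty,$$

*then*

$$z=z_0+\sum_{\omega_j>\pi}c_j\chi_jr_j^{\lambda_j}\cos(\lambda_j\theta_j),\qquad\|z_0\|_{W^{2,q}(\Omega)}+\sum|c_j|\le CM_q(z).$$

*Here $(r_j,\theta_j)$ are polar coordinates and $\chi_j$ is a fixed smooth cut-off function at the $j$th corner.*

By (2.1), after decreasing $p_0$, part (ii) yields

$$\|r^{\mu/2}D^2z\|_{L^q(\Omega)}\le CM_q(z),\qquad\text{and}\qquad|\nabla z|\le CM_q(z)\,r^{-\mu}\ \text{ if }q>2.\tag{2.3}$$

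Part (i) shows that the solution of $(z,v)_1=(f,v)+(g,v)_\Gamma$ satisfies

$$\|z\|_{H^{5/4}(\Omega)}\le C(\|f\|+\|g\|_\Gamma).\tag{2.4}$$

For $0<t<1$, Hardy's inequality $\||x-x_0|^{t-1}v\|\le C\|v\|_{H^{1-t}(\Omega)}$ holds uniformly in $x_0$, as one sees by extending $v$ to $\mathbb R^2$. Hence, for $g=0$ and $t$ as in (i),

$$\|z\|_{H^{1+t}(\Omega)}\le C\,\||x-x_0|^{1-t}f\|\qquad\forall x_0\in\Gamma.\tag{2.5}$$

The following facts are classical; see [5, §2] and [18, Chapter 4]. Equation (2.2) has a unique solution in $H^1(\Omega)\cap C(\bar\Omega)$, bounded uniformly for $u\in U^{ad}$. By (2.4), these states are also bounded in $H^{5/4}(\Omega)$. The functional $J$ is of class $C^2$ on $L^\infty(\Gamma)$, with

$$J'(u)v=(\varphi_u+\partial_ul,v)_\Gamma,\qquad J''(u)v^2=\int_\Gamma\partial_u^2l\,v^2+Q(u,v),\tag{2.6}$$

$$Q(u,v)=\int_\Omega(\partial_y^2L+\varphi_u\partial_y^2a_0)z_v^2+\int_\Gamma\big[(\partial_y^2l+\varphi_u\partial_y^2b_0)z_v^2+2\,\partial_y\partial_ul\,z_vv\big].$$

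All derivatives are evaluated at $(x,y_u,u)$. The adjoint state $\varphi_u$ and the linearized state $z_v$ solve

$$B_u(\varphi_u,w)=(\partial_yL,w)+(\partial_yl,w)_\Gamma,\qquad B_u(z_v,w)=(v,w)_\Gamma\qquad\forall w\in H^1(\Omega),\tag{2.7}$$

where $B_u(z,w)=(\nabla z,\nabla w)-(\partial_ya_0\,z,w)-(\partial_yb_0\,z,w)_\Gamma$. The expressions (2.6) extend continuously to $v\in L^2(\Gamma)$.

**3. Optimality Conditions and Regularity.** Let $\bar u$ be a local solution of (P), with state $\bar y$ and adjoint state $\bar\varphi$. Put $\bar d=\bar\varphi+\partial_ul(\cdot,\bar y,\bar u)$. The first order condition says that $\bar d\ge0$ where $\bar u=\alpha$, that $\bar d\le0$ where $\bar u=\beta$, and that $\bar d=0$ elsewhere. Equivalently,

$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}\bar s,\qquad\text{where}\quad\bar\varphi(x)+\partial_ul(x,\bar y(x),\bar s(x))=0.\tag{3.1}$$

The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Gamma)$ with $\bar dv=0$ and

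$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta.\tag{3.2}$$

The second order sufficient condition is

$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.3}$$

The next result adapts [5, Theorem 3.4] to general polygons. A prime denotes the tangential derivative.

THEOREM 3.1. *For some $q>2$, the functions $r^{\mu/2}D^2\bar y$ and $r^{\mu/2}D^2\bar\varphi$ belong to $L^q(\Omega)$. On $\Gamma$, the functions $\bar y,\bar\varphi,\bar u$ are absolutely continuous, and $|\bar y'|+|\bar\varphi'|+|\bar u'|\le Cr^{-\mu}$.*

*Proof.* By (2.4), $\bar y$ and $\bar\varphi$ belong to $H^{5/4}(\Omega)\subset W^{1,8/3}(\Omega)$. They are therefore bounded, with traces in $W^{1-1/q,q}(\Gamma)$ for $2\le q\le8/3$. By (A2) and (3.1), $\bar s$ is bounded and

$$|\bar u(x)-\bar u(\xi)|\le|\bar s(x)-\bar s(\xi)|\le C\big(|x-\xi|+|\bar y(x)-\bar y(\xi)|+|\bar\varphi(x)-\bar\varphi(\xi)|\big).\tag{3.4}$$

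On each side, the increments of the Neumann data of $\bar y$ and $\bar\varphi$ then obey the same bound with $|x-\xi|^\vartheta$ in place of $|x-\xi|$. So these data lie in $W^{1-1/q,q}(\Gamma_j)$ if also $1-1/q<\vartheta$. Both Laplacians lie in $L^p(\Omega)$. Take $q>2$ close to $2$ and apply (2.3) and (3.4). □

**4. Approximation of (P) on Boundary Concentrated Meshes.** For small $h>0$ we set $h_*=h^{1/(1-\mu)}$ and define on $\bar\Omega$

$$k=h(r+h_*)^\mu,\qquad\rho=\delta+k,\qquad\eta=\sqrt{k\rho}\;\min\big\{(\rho/k)^{1/4},\,2+|\ln\rho|\big\}.\tag{4.1}$$

Then $h_*\le k\le Ch$ and $k\le\eta\le Ch^{1/2}$. On $\Gamma$ we have $\eta=k$. We make the following assumption on the triangulations $\mathcal T_h$, where $h_T=\operatorname{diam}T$.

**(H)** The triangulations are conforming and uniformly shape regular, and for a fixed $C_0$,

$$C_0^{-1}k(x)\le h_T\le C_0\,\eta(x)\qquad\forall x\in T,\ T\in\mathcal T_h.$$

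If $\mu=0$, then $k=h$, and the quasi-uniform meshes of [5] satisfy (H). So do those of [16], for which $h_T\sim\sqrt{h\rho}$. The latter have about $h^{-1}$ triangles in each dyadic layer along $\Gamma$. The last factor in (4.1) makes these numbers summable over the layers.

LEMMA 4.1. *There are triangulations satisfying (H), depending only on $\Omega$, $\mu$ and $h$, whose number of nodes is $N\le Ch^{-1}$.*

*Proof.* We have $|\nabla k|\le1$ and $k\le r+h_*$, hence $\rho\le2(r+h_*)$. It follows that $|\nabla\ln k|+|\nabla\ln\rho|\le C/\rho$, and so $|\nabla\ln\eta|\le C/\rho$. Since $\eta\le\rho$, we get $|\nabla\eta|\le\Lambda$ with $\Lambda$ independent of $h$.

Start from a fixed triangulation with diameters at most $D$, and put $\theta=1/(2\Lambda D)$. Divide a triangle $T$ of generation $n$ into four congruent ones as long as $2^{-n}>\theta\min_T\eta$. This process terminates, and for small $h$ every initial triangle is divided. Comparing a final triangle $T$ with its parent gives

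$$2^{-n}\le\theta\eta(x)<2^{1-n}(1+\theta\Lambda D)=3\cdot2^{-n}\qquad\forall x\in T.$$

Thus touching triangles differ by at most one generation, and every hanging node is the midpoint of a side. In each triangle with hanging nodes, join the barycenter to these nodes and to the vertices. The resulting mesh is conforming, has finitely many shapes, and satisfies $h_T\sim\eta$ on $T$. Hence (H) holds and $N\le C\int_\Omega\eta^{-2}$.

Where $\delta=r$ we have $\eta^{-2}\le h^{-1}r^{-1-\mu}$, whose integral is at most $Ch^{-1}$. Every other $x$ has a nearest boundary point $\xi$ inside a side. Then $r(\xi)\le r(x)+\delta(x)\le2r(x)$, so $k(\xi)\le2k(x)$. Since $t(2+|\ln t|)^2$ is increasing,

$$\eta(x)^{-2}\le\frac{C}{k(\xi)^{1/2}(\delta+k(\xi))^{3/2}}+\frac{C}{k(\xi)\,\delta\,(2+|\ln\delta|)^2}.$$

The integral of the right-hand side over $0<\delta<\infty$ is at most $C/k(\xi)$. Finally, $\int_\Gamma k^{-1}\le h^{-1}\int_\Gamma r^{-\mu}\le Ch^{-1}$. □

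For the rest of §4, $\{\mathcal T_h\}$ is any family satisfying (H), and $h$ is sufficiently small. Let $Y_h$ be the space of continuous piecewise linear functions, so that $N=\dim Y_h$. Let $U_h$ be the space of functions that are constant on each boundary edge, and $U_h^{ad}=U_h\cap U^{ad}$. Note that $\dim U_h\le N$. By strong monotonicity there is a unique $y_h(u)\in Y_h$ with

$$(\nabla y_h(u),\nabla w_h)=(a_0(\cdot,y_h(u)),w_h)+(b_0(\cdot,y_h(u))+u,w_h)_\Gamma\qquad\forall w_h\in Y_h.$$

The discrete problem is

$$(\mathrm P_h)\qquad\min_{u_h\in U_h^{ad}}J_h(u_h)=\int_\Omega L(x,y_h(u_h))+\int_\Gamma l(x,y_h(u_h),u_h).$$

Formulas (2.6) hold for $J_h$ if $y_u$ is replaced by $y_h(u)$ and (2.7) is solved in $Y_h$. We denote the resulting objects by $\varphi_h(u)$ and $Q_h(u,v)$.

A local solution $\bar u_h$ of $(\mathrm P_h)$, with state $\bar y_h$ and adjoint state $\bar\varphi_h$, satisfies

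$$J_h'(\bar u_h)(u_h-\bar u_h)\ge0\qquad\forall u_h\in U_h^{ad}.\tag{4.2}$$

Equivalently, on every boundary edge $E$,

$$\bar u_h|_E=\operatorname{Proj}_{[\alpha,\beta]}s_E,\qquad\text{where}\quad\int_E\big(\bar\varphi_h+\partial_ul(x,\bar y_h,s_E)\big)=0.\tag{4.3}$$

**4.1. Convergence of the States.** Let $I_h$ be the nodal interpolation operator and $R_h$ the orthogonal projection of $H^1(\Omega)$ onto $Y_h$. For $0<t<1$ we have, by [8],

$$\sum_Th_T^{-2t}\|z-I_hz\|_{H^1(T)}^2\le C\|z\|_{H^{1+t}(\Omega)}^2.\tag{4.4}$$

LEMMA 4.2. *Let $0<\tau<1/2$. If $v\in W^{2,1}(T)$ and $\zeta=v-I_hv$, then*

$$\|\nabla\zeta\|_{L^2(T)}+h_T^{-1}\|\zeta\|_{L^2(T)}+\|\zeta\|_{L^\infty(T)}\le C_\tau h^{1/2}\|\rho^{1/2-\tau}r^{\mu/2}D^2v\|_{L^2(T)}.\tag{4.5}$$

*Moreover, the oscillations of $\bar y$, $\bar\varphi$ and $\bar u$ on every boundary edge are at most $Ch$.*

*Proof.* In two dimensions, $W^{2,1}(T)$ embeds into $H^1(T)\cap C(T)$. By the Bramble–Hilbert lemma and scaling, the left-hand side of (4.5) is at most $C\|D^2v\|_{L^1(T)}$. For any $x\in T$, distinguishing the cases $r(x)\ge2h_T$ and $r(x)<2h_T$ and using $h_T\ge h_*/C_0$, we find

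$$\int_Tr^{-\mu}\le\frac{Ch_T^2}{(r(x)+h_T)^\mu}\le\frac{Ch\,h_T^2}{k(x)}\le Ch\,\rho(x)(2+|\ln\rho(x)|)^2\le C_\tau h\,\rho(x)^{1-2\tau}.$$

The Cauchy–Schwarz inequality now gives (4.5).

For a boundary edge $E$ and $x\in E$, the same argument gives $\int_Er^{-\mu}\le Ch|E|/k(x)\le Ch$. The last assertion follows from Theorem 3.1. □

Fix $\tau>0$ so small that $\gamma:=\frac12+2\tau<\min\{1,\lambda\}$. For $x_0\in\Gamma$ and $K\ge1$, put $k_0=k(x_0)$ and

$$\sigma(x)=\big(|x-x_0|^2+K^2k_0^2\big)^{1/2},\qquad|||v|||=\|\sigma^\gamma\nabla v\|+\|\sigma^{\gamma-1}v\|.$$

Then $|\nabla\sigma|\le1$ and $|D^2\sigma|\le C/\sigma$. No constant below depends on $x_0$.

LEMMA 4.3. *There is $K$, independent of $x_0$ and $h$, such that $\rho\le3\sigma$, $h_T\le\min_T\sigma$ for all $T$, and*

$$|||w-R_hw|||\le C\,|||w-I_hw|||\qquad\forall w\in H^1(\Omega)\cap C(\bar\Omega).$$

*Proof.* Since $\sigma\ge Kk_0\ge Kh_*$, we have

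$$k\le k_0+h\sigma^\mu\le\big(K^{-1}+h(Kh_*)^{\mu-1}\big)\sigma\le2K^{\mu-1}\sigma.$$

As $\delta\le\sigma$, this gives $\rho\le3\sigma$. From $\eta\le k^{1/4}\rho^{3/4}$ we obtain

$$h_T\le\kappa\min_T\sigma,\qquad\kappa=3C_0K^{(\mu-1)/4}.\tag{4.6}$$

Take $K$ so large that $\kappa\le1$, and $h$ so small that $Kk_0\le1$. Then $\sigma\le C$ and $\max_T\sigma\le2\min_T\sigma$. The constants in the rest of this proof do not depend on $K$.

Put $e=w-R_hw$, $\zeta=w-I_hw$, $e_h=e-\zeta\in Y_h$ and $\chi=I_h(\sigma^{2\gamma}e_h)$. For fixed $x\in T$, the affine function $\chi-\sigma(x)^{2\gamma}e_h$ on $T$ has nodal values bounded by $Ch_T\sigma(x)^{2\gamma-1}\|e_h\|_{L^\infty(T)}$. Inverse estimates therefore give

$$\|\sigma^{-\gamma}(\nabla\chi-\sigma^{2\gamma}\nabla e_h)\|+\|\sigma^{1-\gamma}\chi\|\le C\|\sigma^{\gamma-1}e_h\|.$$

Using $(e,\chi)_1=0$, we get

$$\|\sigma^\gamma\nabla e\|^2=(\nabla e,\sigma^{2\gamma}\nabla\zeta)+(\nabla e,\sigma^{2\gamma}\nabla e_h-\nabla\chi)-(e,\chi)\le C\,|||e|||\,\big(|||\zeta|||+\|\sigma^{\gamma-1}e\|\big).$$

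Consequently,

$$|||e|||\le C\big(|||\zeta|||+\|\sigma^{\gamma-1}e\|\big).\tag{4.7}$$

Now let $\|f\|=1$ and let $z$ solve $(z,v)_1=(\sigma^{\gamma-1}f,v)$ for all $v\in H^1(\Omega)$. By (2.5), $\|z\|_{H^{1+\gamma}(\Omega)}\le C$. From (4.4) and (4.6),

$$(\sigma^{\gamma-1}f,e)=(z-I_hz,e)_1\le C\,|||e|||\Big(\sum_T(\min_T\sigma)^{-2\gamma}\|z-I_hz\|_{H^1(T)}^2\Big)^{1/2}\le C\kappa^\gamma|||e|||.$$

Thus $\|\sigma^{\gamma-1}e\|\le C\kappa^\gamma|||e|||$. For large $K$ this term is absorbed in (4.7). □

We keep this $K$. Let $T_0$ be a triangle containing $x_0$. By (H), $h_{T_0}\sim k_0$. Let $f_0$ be the function that is affine on $T_0$, vanishes elsewhere, and satisfies $(f_0,v_h)=v_h(x_0)$ for all $v_h\in Y_h$. Then $\|f_0\|_{L^1(\Omega)}+k_0\|f_0\|\le C$. Define $G\in H^1(\Omega)$ by $(G,v)_1=(f_0,v)$ for all $v\in H^1(\Omega)$.

LEMMA 4.4. *We have $|||G-R_hG|||\le Ch^{1/2}$.*

*Proof.* Let $\|f\|=1$ and let $z$ solve $(z,v)_1=(\sigma^{\tau-1}f,v)$. By (2.5), $z$ is bounded in $H^{1+\tau}(\Omega)\subset L^\infty(\Omega)$. Hence $(\sigma^{\tau-1}f,G)=(f_0,z)\le C$, that is, $\|\sigma^{\tau-1}G\|\le C$.

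Testing the equation for $G$ with $\sigma^{2\tau}G$ gives

$$\|\sigma^\tau\nabla G\|^2\le\big(2\tau\|\sigma^\tau\nabla G\|+\|\sigma^{1+\tau}f_0\|\big)\|\sigma^{\tau-1}G\|.$$

Since $\sigma\le Ck_0$ on $T_0$, we conclude that

$$\|\sigma^{1+\tau}f_0\|+\|\sigma^\tau\nabla G\|+\|\sigma^{\tau-1}G\|\le C.\tag{4.8}$$

Put $W=\sigma^{1+\tau}G$. By the product rule and (4.8), $W$ and $\Delta W$ are bounded in $L^2(\Omega)$. Moreover, $\partial_\nu W$ is the normal component of the field $G\nabla(\sigma^{1+\tau})$, which is bounded in $H^1(\Omega)^2$. Thus $M_2(W)\le C$, and (2.3) gives $\|r^{\mu/2}D^2W\|\le C$. Using (4.8) once more,

$$\|\sigma^{1+\tau}r^{\mu/2}D^2G\|\le C.$$

Since $\gamma+\frac12-\tau=1+\tau$, Lemmas 4.3 and 4.2 yield

$$|||G-R_hG|||\le C|||G-I_hG|||\le Ch^{1/2}\|\sigma^{1+\tau}r^{\mu/2}D^2G\|\le Ch^{1/2}.\qquad\square$$

We can now prove the pointwise estimate on the boundary. We write

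$$\|v\|_*=\|v\|_{L^\infty(\Gamma)}+\|v\|_{L^2(\Omega)}.$$

THEOREM 4.5. *Let $q>2$, and let $y\in H^1(\Omega)$ satisfy $r^{\mu/2}D^2y\in L^q(\Omega)$. Under (H),*

$$\|y-R_hy\|_*\le C_q\,h\,\|r^{\mu/2}D^2y\|_{L^q(\Omega)}.$$

*Proof.* Denote the norm on the right by $A$ and put $\zeta=y-I_hy$. By (4.5), $\|y-R_hy\|_{H^1(\Omega)}\le\|\zeta\|_{H^1(\Omega)}\le Ch^{1/2}A$. By (2.3) and (4.5), the solution of $(z,v)_1=(f,v)$ satisfies $\|z-I_hz\|_{H^1(\Omega)}\le Ch^{1/2}\|f\|$. The usual duality argument gives $\|y-R_hy\|\le ChA$.

Choose $\tau$ so that, in addition, $3\tau<1-2/q$. For $x_0\in\Gamma$, Hölder's inequality gives $\|\sigma^{-3\tau}r^{\mu/2}D^2y\|\le CA$. By the definitions of $f_0$ and $G$ and by orthogonality,

$$(y-R_hy)(x_0)=\zeta(x_0)-(f_0,\zeta)+(G-R_hG,\zeta)_1.\tag{4.9}$$

Since $\frac12-\tau-\gamma=-3\tau$, estimate (4.5) implies

$$k_0^{-\gamma}\|\zeta\|_{L^\infty(T_0)}+\|\sigma^{-\gamma}\nabla\zeta\|+\|\sigma^{1-\gamma}\zeta\|\le Ch^{1/2}A.$$

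The first two terms on the right of (4.9) are therefore bounded by $Ck_0^\gamma h^{1/2}A\le ChA$. The third is bounded by $C|||G-R_hG|||\,h^{1/2}A\le ChA$, by Lemma 4.4. □

LEMMA 4.6. *For $u\in U^{ad}$, the functions $y_h(u)$ and $\varphi_h(u)$ are bounded in $L^\infty(\Omega)$ independently of $u$ and $h$, and*

$$\|\bar y-y_h(u)\|_*+\|\bar\varphi-\varphi_h(u)\|_*\le C\big(h+\|\bar u-u\|_\Gamma\big).\tag{4.10}$$

*Proof.* Recall that $ch_*\le h_T\le Ch^{1/2}$. By (4.4), and by an inverse estimate combined with the embedding $H^1(\Omega)\subset L^m(\Omega)$ for $m=32/(1-\mu)$,

$$\|z-I_hz\|_{H^1}\le Ch^{1/8}\|z\|_{H^{5/4}},\qquad\|v_h\|_{L^\infty(\Omega)}\le Ch^{-1/16}\|v_h\|_{H^1}\quad(v_h\in Y_h).\tag{4.11}$$

Write $y_h=y_h(u)$. Test the continuous and discrete state equations with $y_h-I_hy_u$. Strong monotonicity and the uniform bounds on $y_u$ and $I_hy_u$ give $\|y_h-I_hy_u\|_{H^1}\le C\|y_u-I_hy_u\|_{H^1}$. By (4.11), $y_h$ is uniformly bounded.

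Next consider forms

$$B(z,w)=(\nabla z,\nabla w)+(q_\Omega z,w)+(q_\Gamma z,w)_\Gamma,\qquad0\le q_\Omega,q_\Gamma\le C,$$

with $q_\Omega\ge c_0$ on $E_\Omega$ or $q_\Gamma\ge c_0$ on $E_\Gamma$, according to (A5). They are uniformly coercive. We claim that if $z_h\in Y_h$ satisfies $B(z_h,w_h)=(f,w_h)+(g,w_h)_\Gamma$ for all $w_h\in Y_h$, then

$$\|z_h\|_{H^1}+\|z_h\|_{L^\infty(\Omega)}\le C(\|f\|+\|g\|_\Gamma).\tag{4.12}$$

The $H^1$ bound follows from coercivity. Moreover, $z_h=R_hz$, where $z$ is the function in (2.4) with data $f+(1-q_\Omega)z_h$ and $g-q_\Gamma z_h$. Writing $z_h=I_hz+(R_hz-I_hz)$ and using (4.11) proves the claim. In particular, $\varphi_h(u)$ is uniformly bounded.

Suppose now that $v\in\{\bar y,\bar\varphi\}$ and $v_h\in Y_h$ satisfy $B(v-v_h,w_h)=(f,w_h)+(g,w_h)_\Gamma$ for all $w_h\in Y_h$. For $e=v-R_hv$ we have

$$B(e,w_h)=((q_\Omega-1)e,w_h)+(q_\Gamma e,w_h)_\Gamma.$$

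Applying (4.12) to $R_hv-v_h$, and then Theorems 3.1 and 4.5, we obtain

$$\|v-v_h\|_*\le C(h+\|f\|+\|g\|_\Gamma).$$

For the states, use this with $f=0$, $g=\bar u-u$,

$$q_\Omega=-\int_0^1\partial_ya_0(\cdot,y_h+t(\bar y-y_h))\,dt,$$

and the analogous $q_\Gamma$. For the adjoint states, take $q_\Omega=-\partial_ya_0(\cdot,y_h)$ and $q_\Gamma=-\partial_yb_0(\cdot,y_h)$. Subtracting the two adjoint equations gives data with $|f|\le C|\bar y-y_h|$ and $|g|\le C(|\bar y-y_h|+|\bar u-u|)$. This proves (4.10). □

**4.2. Error Estimates for the Controls.** We now assume (3.3). As in [12], we use an interpolant that preserves the active set. On a closed boundary edge $E$, put $u_h^*=\alpha$ if $\bar u$ attains $\alpha$ on $E$, and $u_h^*=\beta$ if it attains $\beta$. Otherwise let $u_h^*$ be the value of $\bar u$ at the midpoint. By Lemma 4.2, this defines $u_h^*\in U_h^{ad}$ for small $h$, and

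$$\|\bar u-u_h^*\|_{L^\infty(\Gamma)}\le Ch.\tag{4.13}$$

For every $u_h\in U_h^{ad}$, the difference $u_h-u_h^*$ satisfies (3.2). By Lemma 4.6 and (4.13),

$$|J_h'(u_h^*)v-(\bar d,v)_\Gamma|\le Ch\|v\|_\Gamma\qquad\forall v\in U_h.\tag{4.14}$$

The next proof is a contradiction argument of the kind used in [6].

LEMMA 4.7. *There are $\varepsilon,h_0,C_1>0$ such that, for $h<h_0$ and $u_h\in U_h^{ad}$, the conditions*

$$\|u_h-u_h^*\|_\Gamma\le2\varepsilon,\qquad J_h'(u_h)(u_h-u_h^*)\le0$$

*imply $\|u_h-u_h^*\|_\Gamma\le C_1h$.*

*Proof.* Otherwise there are $h_n\to0$ and $u_n\in U_{h_n}^{ad}$ satisfying the second condition, such that $t_n=\|u_n-u_{h_n}^*\|_\Gamma\to0$ and $h_n/t_n\to0$. Along a subsequence, $v_n=(u_n-u_{h_n}^*)/t_n$ converges weakly in $L^2(\Gamma)$ to some $v$, which satisfies (3.2). By the mean value theorem and (4.14),

$$(\bar d,v_n)_\Gamma+t_nJ_{h_n}''(\hat u_n)v_n^2\le Ch_n\tag{4.15}$$

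for some $\hat u_n$ between $u_{h_n}^*$ and $u_n$. Here $\bar dv_n\ge0$, and $\hat u_n\to\bar u$ in $L^2(\Gamma)$.

By Lemma 4.6, the coefficients in $J_{h_n}''(\hat u_n)$ and in the discrete linearized equation are uniformly bounded. They converge in measure to the corresponding coefficients at $\bar u$. The discrete linearized states $z_n$ belonging to $v_n$ are bounded in $H^1(\Omega)$. Testing their equations with interpolants of smooth functions shows that $z_n\rightharpoonup z_v$. The convergence is strong in $L^2(\Omega)$ and $L^2(\Gamma)$, so

$$Q_{h_n}(\hat u_n,v_n)\to Q(\bar u,v).\tag{4.16}$$

In particular, $J_{h_n}''(\hat u_n)v_n^2$ is bounded, and (4.15) gives $(\bar d,v)_\Gamma=0$. Since $\bar dv\ge0$, it follows that $v\in C_{\bar u}$.

Furthermore, $\partial_u^2l(\cdot,y_{h_n}(\hat u_n),\hat u_n)^{1/2}v_n$ converges weakly to $\partial_u^2l(\cdot,\bar y,\bar u)^{1/2}v$. Dividing (4.15) by $t_n$, we obtain

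$$J''(\bar u)v^2\le\limsup_nJ_{h_n}''(\hat u_n)v_n^2\le0.$$

By (3.3), $v=0$. But then (4.16) and $\|v_n\|_\Gamma=1$ give $\liminf_nJ_{h_n}''(\hat u_n)v_n^2\ge m_l>0$, a contradiction. □

We come to the main result.

THEOREM 4.8. *Let the assumptions of §2 and (H) hold, and let $\bar u$ be a local solution of (P) satisfying (3.3). There are $\varepsilon,h_0,C>0$ such that, for $h<h_0$, problem $(\mathrm P_h)$ has a local solution with $\|\bar u-\bar u_h\|_\Gamma\le\varepsilon$, and every such local solution satisfies*

$$\|\bar u-\bar u_h\|_{L^\infty(\Gamma)}+\|\bar y-\bar y_h\|_*+\|\bar\varphi-\bar\varphi_h\|_*\le Ch.\tag{4.17}$$

*On the meshes of Lemma 4.1, the right-hand side is at most $CN^{-1}$.*

*Proof.* Take $\varepsilon$ from Lemma 4.7. Let $u_h$ minimize $J_h$ on the compact convex set $\{u\in U_h^{ad}:\|u-u_h^*\|_\Gamma\le2\varepsilon\}$. Then $J_h'(u_h)(u_h-u_h^*)\le0$, so $\|u_h-u_h^*\|_\Gamma\le C_1h$. For small $h$ the additional constraint is inactive. Hence $u_h$ is a local solution of $(\mathrm P_h)$, and $\|\bar u-u_h\|_\Gamma\le\varepsilon$ by (4.13).

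Let $\bar u_h$ be any local solution with $\|\bar u-\bar u_h\|_\Gamma\le\varepsilon$. By (4.2) and (4.13), Lemma 4.7 applies and gives $\|\bar u-\bar u_h\|_\Gamma\le Ch$. Lemma 4.6 then bounds the last two terms on the left of (4.17).

Finally, let $E$ be a boundary edge and $\xi\in E$. By (4.3) and $\partial_u^2l\ge m_l$,

$$m_l|s_E-\bar s(\xi)|\le\frac1{|E|}\Big|\int_E\big(\bar\varphi_h(x)+\partial_ul(x,\bar y_h(x),\bar s(\xi))\big)\Big|.$$

Subtract $\bar\varphi(\xi)+\partial_ul(\xi,\bar y(\xi),\bar s(\xi))=0$ from the integrand. The result is bounded in modulus by

$$C\big(|x-\xi|+|\bar y_h(x)-\bar y(\xi)|+|\bar\varphi_h(x)-\bar\varphi(\xi)|\big).$$

This is at most $Ch$, by Lemma 4.2 and the $L^\infty(\Gamma)$ estimates just proved. Since the projection is nonexpansive, (3.1) and (4.3) give $|\bar u(\xi)-\bar u_h|_E|\le Ch$. □

**5. Optimality of the Order.** We give three kinds of lower bounds. They concern piecewise constant controls, general Galerkin spaces, and postprocessing with linear elements.

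**5.1. Piecewise constant controls.**

THEOREM 5.1. *Let $\bar u$ be a nonconstant local solution of (P). There is $c>0$ such that $\|\bar u-v\|_{L^1(\Gamma)}\ge cN^{-1}$ for every $N$ and every measurable $v$ taking at most $N$ values.*

*Proof.* By Theorem 3.1, there is a segment $I\subset\Gamma$ on which $\bar u$ is nonconstant and Lipschitz, say with constant $\Lambda$. Let $A>0$ be the length of $\bar u(I)$ and $V$ the set of values of $v$. Then

$$\Lambda\int_I|\bar u-v|\ge\int_I\operatorname{dist}(\bar u,V)\,|\bar u'|\ge\int_{\bar u(I)}\operatorname{dist}(t,V)\,dt\ge\int_0^\infty(A-2Nt)^+dt=\frac{A^2}{4N}.\qquad\square$$

Thus, on the meshes of Lemma 4.1, the control error in Theorem 4.8 has the exact order $N^{-1}$ in every $L^q(\Gamma)$, $1\le q\le\infty$, unless $\bar u$ is constant.

**5.2. Arbitrary Galerkin spaces.** Let $Y_n\subset H^1(\Omega)$ be subspaces of finite dimension $N_n$, and let $U_n\subset L^2(\Gamma)$ be closed subspaces. We assume that all of them contain the constants. The choice $U_n=L^2(\Gamma)$ is the variational discretization. Consider $(\mathrm P_h)$ with $Y_n,U_n$ in place of $Y_h,U_h$. Let $u_n$ be its solution, $y_n$ and $\varphi_n$ the state and adjoint state, and $\tilde u_n$ the postprocessed control obtained by inserting $y_n,\varphi_n$ into (3.1).

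THEOREM 5.2. *For any such spaces and any positive sequence $\epsilon_n\to0$, there is a strongly convex linear-quadratic problem satisfying the assumptions of §2 for which*

$$\limsup_{n\to\infty}\ \frac{N_n}{\epsilon_n}\,\min\big\{\|\bar u-u_n\|_\Gamma,\ \|\bar u-\tilde u_n\|_\Gamma\big\}=\infty.$$

*Proof.* Equip $H^1(\Omega)$ with the inner product $a(y,v)=(\nabla y,\nabla v)+(y,v)_\Gamma$ and its norm $\|\cdot\|_a$. Let $P_n$ be the $a$-orthogonal projection onto $Y_n$. For $f\in L^\infty(\Omega)$, let $w_f$ solve $a(w_f,v)=(f,v)$ for all $v\in H^1(\Omega)$, and put $D_n(f)=\|w_f-P_nw_f\|_a$.

*Step 1.* We use the standard argument for lower bounds on widths. Choose $2N_n$ disjoint discs in $\Omega$ with centers $\xi_i$ and radius $t=cN_n^{-1/2}$. Fix a smooth $\psi\ne0$ with compact support in the unit disc and $|\Delta\psi|\le1$. The functions $\psi_i=t^2\psi((\cdot-\xi_i)/t)$ are $a$-orthogonal, and $\|\psi_i\|_a^2=c_1t^4$. By Bessel's inequality, $\sum_i\|P_n\psi_i\|_a^2\le N_nc_1t^4$.

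For $f=-\sum_i\pm\Delta\psi_i$ we have $|f|\le1$ and $w_f=\sum_i\pm\psi_i$. The mean of $D_n(f)^2$ over all choices of signs is

$$\sum_i\|\psi_i-P_n\psi_i\|_a^2\ge N_nc_1t^4\ge cN_n^{-1}.$$

By the uniform boundedness principle, some $f\in L^\infty(\Omega)$ therefore satisfies

$$\limsup_nN_n\epsilon_n^{-1}D_n(f)^2=\infty.\tag{5.1}$$

Since $D_n$ is a seminorm, the same holds for $f^+$ or $f^-$. So we may assume $f\ge0$.

*Step 2.* Take

$$a_0=f(x),\quad b_0=-y,\quad L=\tfrac12f(x)(y-w_f(x))^2,\quad l=\tfrac12u^2,\quad[\alpha,\beta]=[-1,1].$$

The assumptions of §2 hold, $J$ is strongly convex, and $\bar u=0$. For all $v\in Y_n$ and $u\in U_n\cap U^{ad}$,

$$a(y_n-P_nw_f,v)=(u_n,v)_\Gamma,\qquad a(\varphi_n,v)=(f(y_n-w_f),v),\qquad(u_n+\varphi_n,u-u_n)_\Gamma\ge0.$$

Write $D_n=D_n(f)$. The two equations give

$$\|y_n-P_nw_f\|_a\le C\|u_n\|_\Gamma,\qquad\|\varphi_n\|_a\le C(\|u_n\|_\Gamma+D_n)\le C.\tag{5.2}$$

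Taking $v=1$ in the adjoint equation and using $(f,w_f-P_nw_f)=D_n^2$, we get

$$D_n^2=(f,y_n-P_nw_f)-\int_\Gamma\varphi_n.$$

Taking $u=\pm1$ in the inequality, we get $|\int_\Gamma(u_n+\varphi_n)|\le\|\varphi_n\|_\Gamma\|u_n\|_\Gamma$. Hence

$$D_n^2\le C\|u_n\|_\Gamma.\tag{5.3}$$

*Step 3.* Here $\tilde u_n=\operatorname{Proj}_{[-1,1]}(-\varphi_n)$. The set $S=\{x\in\Gamma:|\varphi_n(x)|>1\}$ has measure at most $\|\tilde u_n\|_\Gamma^2$. By (5.2) and (5.3), $\|\varphi_n\|_{L^4(\Gamma)}\le C\|u_n\|_\Gamma^{1/2}$. The choice $u=0$ in the inequality now gives

$$\|u_n\|_\Gamma\le\|\varphi_n\|_\Gamma\le\|\tilde u_n\|_\Gamma+|S|^{1/4}\|\varphi_n\|_{L^4(\Gamma)}\le\|\tilde u_n\|_\Gamma+C\|\tilde u_n\|_\Gamma^{1/2}\|u_n\|_\Gamma^{1/2}.$$

Thus $\|u_n\|_\Gamma\le C\|\tilde u_n\|_\Gamma$. Together with (5.1) and (5.3), this proves the theorem. □

The problem in Theorem 5.2 has rough coefficients and is chosen after the spaces. The theorem therefore does not exclude faster convergence for smoother data or for spaces adapted to the data.

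**5.3. Two explicit examples.** The first example shows that postprocessing cannot replace refinement along the boundary. The second shows that linear elements are limited to $N^{-1}$ even for piecewise polynomial data, whatever the mesh.

Let $\psi\in W^{2,p}(\Omega)$ be such that $g=\partial_\nu\psi+\psi$ is Lipschitz on each side, and take

$$a_0=0,\quad b_0=-y,\quad L=-y\,\Delta\psi,\quad l=gy+\tfrac12u^2,\quad\beta=-\alpha=1+\|\psi\|_{L^\infty(\Gamma)}.$$

The assumptions of §2 and (3.3) hold, with $\bar\varphi=\psi$ and $\bar u=-\psi|_\Gamma$. On any triangulation, the discrete adjoint state is the $a$-orthogonal projection $\psi_h$ of $\psi$ onto $Y_h$. Postprocessing and variational discretization both give $\tilde u_h=\operatorname{Proj}_{[\alpha,\beta]}(-\psi_h)$, so

$$\|\bar u-\tilde u_h\|_{L^\infty(\Gamma)}\ge\min\{1,\|\psi-\psi_h\|_{L^\infty(\Gamma)}\}.\tag{5.4}$$

PROPOSITION 5.3. *(i) Let $1<\theta<2$, let $x_0\in\Gamma$ not be a corner, and let $\psi=|x-x_0|^\theta$. Suppose that $x_0$ lies in a boundary edge of length at least $cN^{-1/2}$, as it does on quasi-uniform meshes and on the usual corner graded meshes. Then $\|\bar u-\tilde u_h\|_{L^\infty(\Gamma)}\ge c'N^{-\theta/2}$.*

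*(ii) Let $\psi=x_1x_2$. Then $\|\bar u-\tilde u_h\|_{L^\infty(\Gamma)}\ge cN^{-1}$ on every conforming triangulation with $N$ nodes, shape regular or not.*

*Proof.* (i) We have $\psi\in W^{2,p}(\Omega)$ for $2<p<2/(2-\theta)$. Its normal derivative vanishes on the side containing $x_0$ and is smooth on the other sides, so $\psi$ is admissible. The edge in question contains a segment with endpoint $x_0$ and length $t\ge cN^{-1/2}/2$. By scaling, the uniform distance on this segment from $\psi$ to the affine functions is $c_\theta t^\theta$ with $c_\theta>0$. Now apply (5.4).

(ii) The map $\nabla\psi$ is an isometry of the plane, and $\nabla\psi_h$ is constant on each triangle. For every point $\xi$ we have $\int_T|x-\xi|^2\ge|T|^2/(2\pi)$. There are at most $2N$ triangles, so

$$(g,\psi-\psi_h)_\Gamma=\|\psi-\psi_h\|_a^2\ge\sum_T\frac{|T|^2}{2\pi}\ge\frac{|\Omega|^2}{4\pi N}.$$

The assertion follows from (5.4). □
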